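\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of Convergence of Message-Passing under Scaled Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang and Fu on the convergence rate of message-passing for pairwise separable convex programs with scaled diagonal dominance. A single induction shows that the algorithm is well defined and bounds its error. It uses no computation tree, no perturbation of the initial messages and no matrix inversion, and only the initial messages are ever differentiated. For the standard initialisation, it also removes the constant factor from the known bound. The original statement needs two corrections, one in the numbering of the estimates and one in the constant for part of the admissible initialisations. A quadratic example shows that both are unavoidable.
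\end{abstract}

\section{Introduction}\label{sec1}

We consider the unconstrained program
\begin{align}
\min_{x\in\mathbb{R}^n}F(x), \label{eq:co}
\end{align}
in which $F$ is a smooth, strictly convex and coercive sum of terms attached to the nodes and edges of a graph. Our aim is an elementary explanation of why the {\em message-passing} (or {\em min-sum}) algorithm solves (\ref{eq:co}) at a geometric rate when the Hessian of $F$ is scaled diagonally dominant.

The quadratic case was understood first. Weiss and Freeman \cite{Weiss} proved convergence under diagonal dominance. Malioutov, Johnson and Willsky \cite{Malioutov} extended this to walk-summable models, and Moallemi and Van Roy \cite{RoyQ} allowed a wide class of initial messages. Moallemi and Van Roy \cite{RoyC} then treated non-quadratic programs whose factors are all convex. Zhang and Fu \cite[Theorem~2]{ZF} dropped the convexity of the factors and improved the error bound, and theirs is the theorem studied here. Later, Zhang, Cai and Fu \cite{ZCF} obtained finer rates for linear systems, while Ding, Maros and Scutari \cite{Ding} avoided dominance by modifying the algorithm.

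The proofs known to us for the non-quadratic case, those in \cite{RoyC} and \cite{ZF}, share one method. The iteration is unrolled into a computation tree, and the initial messages are deformed into ones that give the exact solution. The minimiser on the tree is differentiated along the deformation, and the derivative is bounded by expanding the inverse Hessian of the tree problem in a series. With non-convex factors, a further induction on the second derivatives of the messages is used to show that the algorithm is well posed.

None of these steps is needed. Dominance implies that $F$ decreases when a coordinate whose error is nearly the largest is moved towards its optimal value. The function minimised at a node inherits this property, because $F$, with the other coordinates suitably frozen, touches it from above. These two facts make up the whole induction step.

Both facts have classical sources. The first is a form of the maximum-norm estimate behind the nonlinear Jacobi method \cite{BT}, and \cite{RoyC} already remarks that coordinate descent converges under similar conditions. The second is the comparison used to prove envelope theorems \cite{Danskin}. For linear systems, an edge-by-edge induction appears in \cite{ZCF}, where it relies on the computation tree and on explicit formulas for the messages. What we add is an induction hypothesis, (\ref{eq:P}) below, which lets the Jacobi estimate act directly on general messages.

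Section~\ref{sec2} fixes the setting. Section~\ref{sec3} states the theorem and compares it with \cite{ZF}, and Section~\ref{sec4} proves it. Section~\ref{sec5} tests the bounds on a quadratic example, and Section~\ref{sec6} closes the paper.

\section{Problem Formulation}\label{sec2}

\subsection{Distributed Convex Optimisation}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,n\}$, and let $N_i$ be the set of neighbours of node $i$. We write $\partial_iF$ and $\partial_{iu}F$ for the first and second partial derivatives of $F$.

\begin{defn}\label{def:ps}
({\em Pairwise Separation}) A pairwise separation of $F$ over $G$ is a representation
\begin{align}
F(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j) \label{eq:ps}
\end{align}
with twice continuously differentiable factors. Each edge is counted once, and $f_{ji}(s,y)$ means $f_{ij}(y,s)$.
\end{defn}

\begin{defn}\label{def:dd}
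({\em Scaled Diagonal Dominance} \cite{RoyC}) Let $0<\lambda<1$ and $w_1,\ldots,w_n>0$. We call $F$ $(\lambda,w)$-scaled diagonally dominant when
\begin{align}
\sum_{u\in N_i}w_u|\partial_{iu}F(x)|\le\lambda w_i\,\partial_{ii}F(x) \label{eq:dd}
\end{align}
for all $i\in V$ and $x\in\mathbb{R}^n$.
\end{defn}

\begin{assumption}\label{as:1}
The function $F$ is strictly convex and coercive, is given in the form (\ref{eq:ps}), and satisfies (\ref{eq:dd}).
\end{assumption}

The minimiser of $F$ is denoted by $x^{\star}$. The factors need not be convex. They are required to be coercive in \cite{ZF}, but we do not use this.

\subsection{Message-Passing Algorithm}

At iteration $t\ge0$, node $i$ holds a message $J_{u\to i}^{(t)}:\mathbb{R}\to\mathbb{R}$ from each $u\in N_i$. For $j\in N_i$ it computes
\begin{align}
g_{ij}^{(t)}(y,s)&:=f_i(y)+f_{ij}(y,s)+\sum_{u\in N_i\backslash j}J_{u\to i}^{(t)}(y), \label{eq:g}\\
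J_{i\to j}^{(t+1)}(s)&:=\min_{y\in\mathbb{R}}g_{ij}^{(t)}(y,s)+\kappa_{i\to j}^{(t+1)}. \label{eq:mp}
\end{align}
The normalising constants $\kappa_{i\to j}^{(t+1)}$ have no effect on any minimiser. The estimate $x_i^{(t)}$ is a minimiser of
\begin{align}
\gamma_i^{(t)}(y):=f_i(y)+\sum_{u\in N_i}J_{u\to i}^{(t)}(y). \label{eq:gamma}
\end{align}
The admissible initial messages are those of \cite{ZF}.

\begin{assumption}\label{as:2}
The initial messages are twice continuously differentiable. There are numbers $\xi_{u\to i}$ and $0\le\rho<\lambda^{-1}$ such that, for all $i\in V$, $u\in N_i$ and $y\in\mathbb{R}$,
\begin{align}
\nabla^2J_{u\to i}^{(0)}(y)\ge{}&\nabla_1^2f_{iu}(y,\xi_{u\to i})\nonumber\\
&-\rho\frac{w_u}{w_i}|\nabla_{12}f_{iu}(y,\xi_{u\to i})|. \label{eq:init}
\end{align}
\end{assumption}

{\bf Notation}: Subscripts on $\nabla$ indicate the arguments in which a function of two variables is differentiated. We put $\|x\|_w:=\max_i|x_i|/w_i$ and $\|x\|:=\max_i|x_i|$.

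\section{Main Results}\label{sec3}

\subsection{Convergence Properties of Message-Passing}

Let $m_i:=\inf_x\partial_{ii}F(x)$. When every $m_i$ is positive, the error in the initial messages is measured by
\begin{align*}
K:=\max_{i\in V}\frac{\sum_{u\in N_i}|\nabla_1f_{iu}(x_i^{\star},x_u^{\star})-\nabla J_{u\to i}^{(0)}(x_i^{\star})|}{w_im_i}.
\end{align*}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:1} hold. In each of the following cases, all the minima in the algorithm are attained and the stated bound holds for every $t\ge0$.
\begin{itemize}
\item[(a)] If Assumption~\ref{as:2} holds and every $m_i>0$, then
\begin{align}
\|x^{(t)}-x^{\star}\|_w\le\frac{\lambda^tK}{1-\lambda\max\{\rho,\lambda\}}. \label{eq:rateA}
\end{align}
\item[(b)] If $\xi\in\mathbb{R}^n$ and $J_{u\to i}^{(0)}(y)=f_{iu}(y,\xi_u)$ for all $i\in V$ and $u\in N_i$, then
\begin{align}
\|x^{(t)}-x^{\star}\|_w\le\lambda^{t+1}\|\xi-x^{\star}\|_w. \label{eq:rateB}
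\end{align}
\end{itemize}
\end{thm}

We prove the bounds for every choice of minimisers, so uniqueness is not needed. It does hold; see Remark~\ref{rem:unique}.

\subsection{Comparison with the Bounds of Zhang and Fu}

In the two cases, \cite[Theorem~2]{ZF} states the bounds
\begin{align}
\frac{\lambda^tK}{1-\lambda}\qquad\text{and}\qquad\frac{\lambda^{t+1}M}{1-\lambda}\|\xi-x^{\star}\|_w, \label{eq:old}
\end{align}
where $M:=\max_i\sup_x\partial_{ii}F(x)/m_i\ge1$. Both divide by $m_i$, so both presuppose $m_i>0$. Part~(a) implies the first bound for all $0\le\rho\le1$. Part~(b) improves the second by the factor $M/(1-\lambda)$, and it applies even when $M$ is infinite. There are two points at which we depart from the printed statement, and Section~\ref{sec5} shows that the printed statement is false at both.

\begin{rem}\label{rem:rho}
For $1<\rho<\lambda^{-1}$, the first bound in (\ref{eq:old}) fails. The rate $\lambda^t$ survives, and the constant $1/(1-\lambda\rho)$ in (\ref{eq:rateA}) is the best possible. The discrepancy arises where \cite{ZF} identifies the diagonal Hessian entry at a leaf of the computation tree with $\partial_{ii}F$, although (\ref{eq:init}) allows it to be smaller.
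\end{rem}

\begin{rem}\label{rem:index}
We call the minimiser of $\gamma_i^{(t)}$ the $t$-th estimate. So does \cite{RoyC}, and so does the proof in \cite{ZF}, which takes the $t$-th estimate to be the root value of the depth-$t$ tree. Equation~(6) of \cite{ZF} gives it the index $t+1$ instead. With that numbering, the exponents in (\ref{eq:old}) must be lowered by one.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec4}

Three conventions are used throughout this section.

First, we take $x^{\star}=0$ and $w=(1,\ldots,1)$. To arrange this, substitute $x_i^{\star}+w_ix_i$ for $x_i$ in all factors and messages. Each differentiation in $x_i$ gains a factor $w_i$, so (\ref{eq:dd}) and (\ref{eq:init}) hold with unit weights and $K$ is unchanged.

Second, we take $\lambda<\rho<\lambda^{-1}$. In case~(b), put $\rho=1$. In case~(a), (\ref{eq:init}) remains true when $\rho$ is increased, so the bound for $\rho\le\lambda$ follows by letting $\rho$ decrease to $\lambda$.

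Third, we allow the dummy index $j=0$ in (\ref{eq:g}), with $f_{i0}:=0$, so that $g_{i0}^{(t)}(\cdot,s)=\gamma_i^{(t)}$. When $j=0$, an assignment to the $j$-th coordinate is ignored and $\partial_{ij}F$ means $0$.

\subsection{A Descent Property}

We say that $h:\mathbb{R}\to\mathbb{R}$ {\em descends at} $y$ if $h(\theta y)<h(y)$ for all $\theta<1$ sufficiently close to $1$. For differentiable $h$, this is the case whenever $y\nabla h(y)>0$.

\begin{lem}\label{lem:sign}
If $|x_i|>\lambda\|x\|$, then $x_i\,\partial_iF(x)>0$.
\end{lem}

\begin{IEEEproof}
Since $\partial_iF(0)=0$, the mean value theorem gives a point $z$ with $\partial_iF(x)=\sum_{u\in V}\partial_{iu}F(z)x_u$. By (\ref{eq:dd}),
\begin{align*}
x_i\,\partial_iF(x)\ge\partial_{ii}F(z)\,|x_i|\,\big(|x_i|-\lambda\|x\|\big)\ge0.
\end{align*}
Suppose the left side were zero. Moving $x_i$ slightly towards $0$ would preserve the hypothesis and, by strict convexity, make the left side negative. This contradicts the inequality just proved.
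\end{IEEEproof}

\subsection{One Iteration of Message-Passing}

For $R\ge0$, let $\mathrm{P}(t,R)$ be the following statement: for all $i\in V$ and $j\in N_i\cup\{0\}$, the function $g_{ij}^{(t)}$ is finite and continuous on $\mathbb{R}^2$, and
\begin{align}
g_{ij}^{(t)}(\cdot,s)\text{ descends at }y\ \text{ if }\ |y|>\max\{R,|s|/\rho\}. \label{eq:P}
\end{align}

\begin{lem}\label{lem:step}
Suppose that $\mathrm{P}(t,R)$ holds. Then
\begin{itemize}
\item[(i)] each $g_{ij}^{(t)}(\cdot,s)$ attains its minimum, and every minimiser $y$ satisfies $|y|\le\max\{R,|s|/\rho\}$;
\item[(ii)] $\mathrm{P}(t+1,\lambda R)$ holds.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(i) Put $b=\max\{R,|s|/\rho\}$ and take any $L\ge b$. The function $g_{ij}^{(t)}(\cdot,s)$ cannot descend at a point where it is least on $[-L,L]$, so all such points lie in $[-b,b]$. As $L$ is arbitrary, (i) follows.

(ii) By (i), for $s$ in a bounded set the minimum in (\ref{eq:mp}) can be taken over a fixed compact interval. Hence the new messages are finite and continuous, and so is each $g_{ij}^{(t+1)}$.

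Now fix $i$, $j$, $s$ and $y$ with $|y|>\max\{\lambda R,|s|/\rho\}$. Define $x\in\mathbb{R}^n$ by $x_i=y$, $x_j=s$ and
\begin{align*}
x_u\in\arg\min g_{ui}^{(t)}(\cdot,y),\qquad u\in N_i\backslash j,
\end{align*}
with all other coordinates zero. We have $|s|<\rho|y|$, and (i) gives $|x_u|\le\max\{R,|y|/\rho\}$. Since $\lambda<\rho<\lambda^{-1}$,
\begin{align*}
\lambda\|x\|\le\max\big\{\lambda|y|,\ \lambda\rho|y|,\ \lambda R,\ \lambda|y|/\rho\big\}<|y|.
\end{align*}
By Lemma~\ref{lem:sign}, $F$ descends at $y$ as a function of the $i$-th coordinate of $x$.

The point $x_u$ is a candidate in the minimisation that defines $J_{u\to i}^{(t+1)}(y')$ for every $y'$, and it is optimal for $y'=y$. Therefore
\begin{align*}
J_{u\to i}^{(t+1)}(y')-J_{u\to i}^{(t+1)}(y)\le f_{iu}(y',x_u)-f_{iu}(y,x_u).
\end{align*}
Sum over $u\in N_i\backslash j$ and add the increments of $f_i$ and $f_{ij}(\cdot,s)$. This gives
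\begin{align}
g_{ij}^{(t+1)}(y',s)-g_{ij}^{(t+1)}(y,s)\le F(x')-F(x), \label{eq:touch}
\end{align}
where $x'$ is $x$ with its $i$-th coordinate replaced by $y'$. Hence $g_{ij}^{(t+1)}(\cdot,s)$ also descends at $y$.
\end{IEEEproof}

\subsection{Convergence Analysis of Message-Passing}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\mathrm{P}(0,R)$ holds. By Lemma~\ref{lem:step}, $\mathrm{P}(t,\lambda^tR)$ holds for every $t$ and all minima are attained. Part~(i) with $j=0$ and $s=0$ then gives $\|x^{(t)}\|\le\lambda^tR$. The functions $g_{ij}^{(0)}$ are continuous, so it remains to verify (\ref{eq:P}) at $t=0$ with the appropriate $R$.

{\em Case (b).} Take $R=\lambda\|\xi\|$, and recall that $\rho=1$. Let $x$ be $\xi$ with $x_i=y$ and $x_j=s$ substituted. Then $g_{ij}^{(0)}(y,s)-F(x)$ does not depend on $y$. If $|y|>\max\{R,|s|\}$, then $|y|>\lambda\|x\|$, and Lemma~\ref{lem:sign} gives (\ref{eq:P}).

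{\em Case (a).} Take $R=K/(1-\lambda\rho)$, let $|y|>\max\{R,|s|/\rho\}$, and put $\phi=\nabla_1g_{ij}^{(0)}$. Subtracting $\partial_iF(0)=0$ from $\phi(0,0)$ shows that
\begin{align*}
|\phi(0,0)|\le\sum_{u\in N_i\backslash j}|\nabla J_{u\to i}^{(0)}(0)-\nabla_1f_{iu}(0,0)|\le Km_i.
\end{align*}
By the mean value theorem,
\begin{align*}
\phi(y,s)=\phi(0,0)+y\nabla_1\phi+s\nabla_2\phi,
\end{align*}
with both derivatives evaluated at some $(\tau y,\tau s)$. Choose $z\in\mathbb{R}^n$ with $z_i=\tau y$, $z_j=\tau s$ and $z_u=\xi_{u\to i}$ for $u\in N_i\backslash j$. Then $\nabla_2\phi=\partial_{ij}F(z)$, and (\ref{eq:init}) gives
\begin{align*}
\nabla_1\phi\ge\partial_{ii}F(z)-\rho\sum_{u\in N_i\backslash j}|\partial_{iu}F(z)|.
\end{align*}
Using $|s|\le\rho|y|$ and then (\ref{eq:dd}), we obtain
\begin{align}
y\phi(y,s)&\ge y^2\Big(\partial_{ii}F(z)-\rho\sum_{u\in N_i}|\partial_{iu}F(z)|\Big)-Km_i|y|\nonumber\\
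&\ge m_i|y|\big((1-\lambda\rho)|y|-K\big)>0. \label{eq:base}
\end{align}
This gives (\ref{eq:P}) and proves the theorem.
\end{IEEEproof}

\begin{rem}\label{rem:unique}
Uniqueness of the minimisers, which is treated separately in \cite[Theorem~1]{ZF}, follows by running the same induction on differences. Let $y$ and $\tilde y$ minimise $g_{ij}^{(t)}(\cdot,s)$ and $g_{ij}^{(t)}(\cdot,\tilde s)$, and put $\delta=|y-\tilde y|$ and $\sigma=|s-\tilde s|$. We claim that $\delta\le\sigma/\rho$, which gives uniqueness when $s=\tilde s$.

Lemma~\ref{lem:sign} uses nothing about the origin except $\partial_iF(0)=0$. So any two zeros $x,\tilde x$ of $\partial_iF$ satisfy $|x_i-\tilde x_i|\le\lambda\|x-\tilde x\|$. At $t=0$ in case~(b), this reads $\delta\le\lambda\max\{\delta,\sigma\}$, which gives the claim. At $t=0$ in case~(a), $\phi$ vanishes at both $(\tilde y,\tilde s)$ and $(y,s)$. If $\delta>\sigma/\rho$, the computation (\ref{eq:base}) along the segment between them gives $0\ge m_i(1-\lambda\rho)\delta^2$, which is impossible. For $t\ge1$, (\ref{eq:touch}) shows that the vectors $x,\tilde x$ built from $(y,s)$ and $(\tilde y,\tilde s)$ are zeros of $\partial_iF$; that inequality does not use the lower bound on $|y|$. By induction, $\delta\le\lambda\max\{\delta,\sigma,\delta/\rho\}$, and hence $\delta\le\lambda\sigma\le\sigma/\rho$.
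\end{rem}

\section{Message-Passing for Quadratic Optimisation}\label{sec5}

Theorem~\ref{thm:main} applies to $F(x)=\frac12x^TAx-b^Tx$, for positive-definite and scaled diagonally dominant $A$, with the natural factors $f_{ij}(y,s)=a_{ij}ys$ and with $m_i=a_{ii}$. For linear systems started from $\xi=0$, a bound of the form (\ref{eq:rateB}) is already in \cite[Corollary~1]{ZCF}. Here we use one quadratic family to justify Remarks~\ref{rem:rho} and~\ref{rem:index}. It plays no part in the proof above.

\subsection{An Explicit Example}

Let $G$ be the complete graph on $d+1$ nodes, and take
\begin{align*}
f_i(y)=\frac12y^2,\qquad f_{ij}(y,s)=-\frac{\lambda}{d}ys.
\end{align*}
Assumption~\ref{as:1} holds with unit weights, $x^{\star}=0$ and $m_i=1$. Consider messages of the form
\begin{align*}
J_{u\to i}^{(t)}(y)=-\frac1d\Big(\frac12\alpha_ty^2+\beta_ty\Big),
\end{align*}
with $0\le\alpha_0<1$ and $\beta_0>0$. Assumption~\ref{as:2} holds with $\rho=\alpha_0/\lambda$, and $K=\beta_0$. With $q=1-1/d$, we have
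\begin{align*}
g_{ij}^{(t)}(y,s)=\frac12(1-q\alpha_t)y^2-\Big(q\beta_t+\frac{\lambda s}{d}\Big)y.
\end{align*}
So the update preserves the form of the messages, and
\begin{align*}
\alpha_{t+1}=\frac{\lambda^2}{d(1-q\alpha_t)}\le\lambda^2,\qquad\beta_{t+1}=\frac{\lambda q\beta_t}{1-q\alpha_t}.
\end{align*}
The estimates are $x_i^{(t)}=\beta_t/(1-\alpha_t)$. As $d\to\infty$, $\alpha_t\to0$ for each $t\ge1$. Consequently, for each $t\ge0$,
\begin{align}
\lim_{d\to\infty}x_i^{(t)}=\frac{\lambda^t\beta_0}{1-\alpha_0}. \label{eq:limit}
\end{align}

\begin{rem}
The factors can be made coercive, as \cite{ZF} requires. Choose $\lambda<c<1$. Add $c(y^2+s^2)/(2d)$ to each $f_{ij}$, subtract $cy^2/2$ from each $f_i$, and add $cy^2/(2d)$ to each initial message. Every later message then gains the same term $cy^2/(2d)$, while $F$, $\rho$, $K$ and the estimates are unchanged.
\end{rem}

\subsection{Tightness of the Bounds}

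First take $\alpha_0=\lambda\rho$ and $\beta_0=1$. The limit (\ref{eq:limit}) is $\lambda^tK/(1-\lambda\rho)$. Thus, for every $t$ and every $\lambda\le\rho<\lambda^{-1}$, no smaller constant in (\ref{eq:rateA}) is valid for all graphs. In particular, the first bound in (\ref{eq:old}) fails for every $\rho>1$. For instance, $\lambda=1/2$, $\rho=3/2$ and $d=10$ give $\alpha_1=1/13$ and $\beta_1=18/13$. Then $x_i^{(0)}=4$ and $x_i^{(1)}=3/2$, whereas that bound equals $1$ at $t=1$. It is therefore violated under either numbering of the estimates.

Next take $\alpha_0=0$ and $\beta_0=\lambda$, which is case~(b) with $\xi=(1,\ldots,1)$. The limit (\ref{eq:limit}) is $\lambda^{t+1}$, so (\ref{eq:rateB}) is also the best possible. Here the minimiser of $\gamma_i^{(0)}$ equals $\lambda$ for every $d$. If it carried the index $t=1$, both bounds in (\ref{eq:old}) would read $\lambda\le\lambda^2/(1-\lambda)$, which is false for $\lambda<1/2$.

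\section{Conclusions}\label{sec6}

The convergence theorem of Zhang and Fu follows from one induction, whose only tools are the mean value theorem and minimisation over a compact interval. The argument recovers their first bound for $\rho\le1$ and supplies the optimal constant for $\rho>1$, where the printed one fails. It sharpens their second bound to $\lambda^{t+1}\|\xi-x^{\star}\|_w$. Our extremal examples have large degree, and we have not determined the best constants for graphs of bounded degree.

\end{document}
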